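# The value of bounded quantum memory for arbitrary learning tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Gong and Ye determined how the sample complexities of Pauli shadow tomography and purity testing fall with the number $k$ of memory qubits. In both problems, the saving is at most about $2^k$. We ask how much of this is a property of the memory itself, and consider arbitrary testing and estimation tasks on $n$-qubit states.

- Any protocol that uses $T$ copies and $k$ qubits of memory, reset after every $c$ copies, can be replaced by adaptive single-copy measurements on $O(2^kcnT^2)$ copies. If the memory is never reset, $O(2^knT^3)$ copies suffice. Thus $O(\log n)$ memory qubits never make a hard task sample-efficient.
- An overhead polynomial in $n$ is necessary as soon as the memory is quantum at all. For every channel that is not entanglement breaking, some testing problem takes $O(\log n)$ copies with that channel as memory and $n^{\Omega(1)}$ copies without memory.
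- More generally, a noisy memory has such an advantage over a perfect $d$-dimensional memory if and only if its Schmidt number exceeds $d$. In particular, a memory with zero quantum capacity can outperform any fixed number of perfect qubits.

## 1 Introduction

A central question in quantum learning is how many copies of an unknown state can be saved by storing quantum information between measurements. The answer has mostly been worked out one problem at a time. Here we consider all problems of the following form at once.

**Problem 1 (State learning).** *Let $\mathcal C$ be a known set of $n$-qubit states, and let $\mathrm{ans}$ be a known map from $\mathcal C$ to a metric space. Given copies of any $\rho\in\mathcal C$, output a point within distance $\epsilon$ of $\mathrm{ans}(\rho)$ with probability at least $2/3$.*

We assume no linearity or continuity. With two possible answers and $\epsilon=0$, this is a *testing problem*.

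Chen, Gong and Ye [1] studied protocols with $k\le n$ qubits of memory that are reset after every $c$ copies. For $c=2$, they showed that estimating all Pauli observables takes $\widetilde\Theta(\min\{2^n/\epsilon^2,2^{n-k}/\epsilon^4\})$ copies and that purity testing takes $\Theta(\min\{2^{n/2},2^{n-k}\})$. The two curves have different shapes, but neither drops by more than a factor of two per qubit. This suggests two questions.

**(1) A tradeoff for every task.** Both lower bounds come from calculations for a particular ensemble. The generic way to remove a memory is to cut its wires [2], at a cost that is exponential in the number of cuts. This leaves room for a task on which a few qubits, used many times, turn an exponential sample complexity into a polynomial one.

> *Does a lower bound without memory imply a lower bound with bounded memory, whatever the task?*

Theorem 1 shows that it does.

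**(2) The weakest useful memory.** In [1], the memoryless complexity of Pauli estimation is expressed as an optimization over separable states, and the memory enters the lower bound through the Schmidt rank of the POVM elements. A noisy memory can produce elements that are only barely entangled.

> *Which memories can save more than a constant factor, and is Schmidt rank still the right criterion under noise?*

Theorem 2 gives an exact criterion.

## 2 Our results

We write $d$ for the dimension of the memory, so $d=2^k$ for $k$ qubits, and call $c$ its *lifetime*. A memory that is never reset is *persistent*. Formal definitions are in Section 5.

### 2.1 Removing the memory

**Theorem 1 (Simulation theorem).** *Suppose Problem 1 is solved to accuracy $\epsilon$ with $T$ copies, memory dimension $d$ and lifetime $c$. Then it is solved to accuracy $4\epsilon$ by adaptive single-copy measurements on*
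$$O(d\,c\,T\,H)\quad\text{copies},\qquad H=\min\{\log|\mathcal C|,\ nT\}.$$

Nothing is lost in accuracy for testing problems. Taking $c=T$ covers persistent memory. Read backwards, the theorem lifts lower bounds.

**Corollary 1.** *If a task requires $N$ copies without memory at accuracy $4\epsilon$, then with $k$ qubits at accuracy $\epsilon$ it requires*
$$\Omega\Big(\big(N/(2^kcn)\big)^{1/2}\Big)\ \text{ copies for lifetime } c,\qquad \Omega\Big(\big(N/(2^kn)\big)^{1/3}\Big)\ \text{ copies for persistent memory}.$$

Hence every $2^{\Omega(n)}$ single-copy lower bound, such as the one for bipartite product testing [3], remains exponential against some linear number of persistent qubits. Applying the theorem to the states $\rho^{\otimes t}$ likewise lifts lower bounds for $t$-copy measurements, such as those of [4], to protocols that carry memory between batches.

The factor $d$ is optimal up to $\mathrm{poly}(n)$. Consider testing $I/2^n$ against the states $(I\pm P/2)/2^n$, where $P$ is a nonidentity Pauli string. By [1], this takes $O(n2^{n-k})$ copies with $c=2$ and $\Omega(2^n)$ copies without memory. Theorem 1 gives $O(n^22^n)$ for every $k\le n$.

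### 2.2 Which memories help

A noisy memory is a channel $\mathcal N$ that acts on the stored register between copies. Its *Schmidt number* $\mathrm{SN}(\mathcal N)$ is the least $d$ for which it has a Kraus representation with all ranks at most $d$ [5]. Schmidt number one means entanglement breaking.

**Theorem 2.** *Fix a finite-dimensional channel $\mathcal N$ and an integer $d\ge1$.*

- *If $\mathrm{SN}(\mathcal N)\le d$, every protocol with memory $\mathcal N$ can be run with a perfect $d$-dimensional memory, using the same number of copies and the same lifetime.*
- *If $\mathrm{SN}(\mathcal N)>d$, then for infinitely many $n$ there is an $n$-qubit testing problem that takes $O(\log n)$ copies with memory $\mathcal N$ and lifetime two, but $n^{\Omega(1)}$ copies with a perfect, persistent $d$-dimensional memory.*

*The implied constants depend only on $\mathcal N$ and $d$.*

The gap is exponential in the number of copies and polynomial in $n$. By Theorem 1, no fixed memory can give a larger gap, apart from the exponent of $n$. Conversely, the case $d=1$ shows that $H$ in Theorem 1 cannot be replaced by $H^{o(1)}$. So a factor of two per qubit is not a universal limit, although it is one up to $\mathrm{poly}(n,T)$.

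There are states with positive partial transpose (PPT) and arbitrarily large Schmidt number [6]. Restricting one side to its support and applying an invertible filter makes such a state the Choi state of a PPT channel with the same Schmidt number. PPT channels have zero quantum capacity, which gives the following.

**Corollary 2.** *For every fixed $k$, some memory with zero quantum capacity has the advantage of Theorem 2 over $k$ perfect persistent qubits.*

## 3 Overview of techniques

**Pinning the prior.** By the minimax theorem, we may assume that $\rho$ is drawn from a known prior. Learning $\rho$ itself would be too expensive. Instead, we measure single copies for as long as some measurement is informative about a register of $O(T)$ *further copies*. That register has entropy $O(nT)$, so the process soon stops. We then simulate the given protocol classically on the posterior mean $\bar\rho$.

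**Cutting one wire at a time.** To analyze this, we replace the inputs by $\bar\rho$ from first to last. Once the past has been replaced, the next step is an instrument on a single copy with a $d$-dimensional output. Any correlation between this output and the later copies can be detected by measuring the output, at a cost of $O(d)$ in variance. Each hybrid cuts only one wire, so the costs do not multiply.

**Adding errors in quadrature.** Summing these errors directly gives the $T^3$ bound. To obtain $cT^2$, we represent the future of the protocol by an operator symmetrized over a pool of copies, and track the expectation of its inverse. The convexity of the inverse pays for the variance in each round.

**Amplifying a witness.** For Theorem 2, a Schmidt number witness gives a game in which $\mathcal N$ has a small advantage. We hide a bit in a table that releases it only after a high score in many rounds of the game. The main difficulty is to encode the table in a state so that each copy permits only about one lookup. We split each lookup between two copies, the second of which is unreadable until the first has arrived. A learner with bounded memory must therefore choose its lookup before it can decode anything.

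## Future directions

**Optimal exponents.** Our bounds on the overhead match only up to a polynomial. We do not know whether the dependence on $T$ must be superlinear when $c$ is constant, or whether the factor $c$ can be removed.

**Efficient simulation and natural separations.** The simulation is not computationally efficient, and the problems in Theorem 2 are built for the purpose. It would be interesting to remove either limitation.

## 4 Related work

**Memory–sample tradeoffs.** Exponential lower bounds with bounded memory originate in [7], and [1] gave optimal tradeoffs for short lifetimes. Later work treats purity and inner product estimation [8]. For persistent memory, there are now bounds for stabilizer and purity testing [9] and for estimating families of observables [10, 11, 12]. These results use the structure of the task, and Corollary 1 is not meant to improve their rates. To our knowledge, no earlier result bounds the value of a small memory for all tasks. An exponential memory hierarchy is given in [13]. Our contribution in Theorem 2 is the criterion for arbitrary channels.

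**Noisy memories.** Noise can destroy the advantage for purity testing and degrade it for Pauli estimation [14]. Kang, Jeon and Oh [15] showed that bound entanglement gives no exponential advantage for Pauli channel learning. This is consistent with Corollary 2, which concerns a different task and a gap that is exponential in the number of copies.

**Sources of the techniques.** Conditioning until correlations disappear is the pinning argument of [16]. Its closest quantum predecessors are the de Finetti theorems of Brandão and Harrow and of Li and Smith [17], which concern measurements without quantum communication. Our estimator combines the ideas of classical shadows [18] and U-statistics [19]. A resolvent potential also appears in recent work on persistent memory [12].

The game in Section 7 is the semiquantum memory test of Rosset, Buscemi and Liang [20], used with a Schmidt number witness. Our lookups adapt conjugate coding and oblivious transfer with bounded quantum storage [21], and their analysis uses privacy amplification [22]. The table is analyzed as in the generic group model [23].

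## 5 Preliminaries

### 5.1 Notation and standard facts

Logarithms are natural. POVMs and instruments have finitely many outcomes. For an operator $Y$ on $m$ copies, write
$$\langle Y\rangle_\rho=\operatorname{tr}(Y\rho^{\otimes m}),\qquad \|Y\|_\rho^2=\langle Y^\dagger Y\rangle_\rho .$$
The second definition also applies to rectangular $Y$. Let $\mathrm{Sym}(Y)$ be the average of $Y$ under conjugation by permutations of the copies.

For a POVM $\{E_s\}$ and Hermitian operators $G_s$,
$$\Big(\sum_sE_s\otimes G_s\Big)^2\le\sum_sE_s\otimes G_s^2.\tag{1}$$
Indeed, the sum on the left is $V^\dagger\mathbf GV$, where $V=\sum_s|s\rangle\otimes\sqrt{E_s}\otimes I$ is an isometry and $\mathbf G=\sum_s|s\rangle\langle s|\otimes I\otimes G_s$. Now use $VV^\dagger\le I$.

We also use the following facts.

- *Donsker–Varadhan:* $\mathbb E_PX\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^X$.
- *Azuma–Hoeffding:* if $X_1,\dots,X_L\in[-w,w]$ each have nonpositive mean given their predecessors, then $\Pr[\sum_tX_t\ge\gamma L]\le e^{-\gamma^2L/(2w^2)}$ for $\gamma>0$.
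- *Pauli twirl:* on $\kappa$ qubits, $\sum_PPBP=2^\kappa\operatorname{tr}(B)I$.
- *Mutually unbiased bases [24]:* there are $2^\kappa+1$ orthonormal bases on $\kappa$ qubits such that vectors from different bases have inner product of modulus $2^{-\kappa/2}$.

### 5.2 Learning with perfect and noisy memory

**Definition 1.** A protocol with *memory dimension* $d$ keeps an unlimited classical record and a register $Q\cong\mathbb C^d$. On receiving a copy, it applies an instrument from $Q$ and that copy to $Q$, chosen according to the record. It has *lifetime* $c$ if it proceeds in rounds of $c$ copies and resets $Q$ after each round. Its output is a function of the final record, or *transcript*. It is *memoryless* if $d=1$.

A protocol with *memory* $\mathcal N$ is defined in the same way, except that the quantum output of each instrument passes through $\mathcal N$ before entering the next.

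For a bipartite system, let $\mathcal S_d$ be the cone generated by the operators $|\psi\rangle\langle\psi|$ with $\psi$ of Schmidt rank at most $d$. This cone is closed and convex, and it is preserved by completely positive maps on either side.

## 6 Simulating bounded quantum memory

In this section we prove Theorem 1. Throughout, $\mu$ is a finitely supported prior on $\mathcal C$, expectations over $\rho$ are taken under $\mu$, and $\bar\rho=\mathbb E_\rho\,\rho$.

### 6.1 Pinning the prior

**Definition 2.** The prior $\mu$ is *$(\eta,m)$-pinned* if, for every single-copy POVM $\{E_x\}$, the state
$$\xi_{XR}=\mathbb E_\rho\sum_x\operatorname{tr}(E_x\rho)\,|x\rangle\langle x|\otimes\rho^{\otimes m}$$
has mutual information $I(X:R)\le\eta$.

By data processing, such a prior is also pinned for every smaller $m$.

**Lemma 1.** *Let $\chi=\min\{\log|\mathcal C|,nm\}$. For every prior, there is a memoryless protocol using at most $\lceil100\chi/\eta\rceil$ copies whose posterior is $(\eta,m)$-pinned with probability at least $0.99$.*

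*Proof.* The Holevo quantity
$$\chi(\mu)=S(\mathbb E_\rho\,\rho^{\otimes m})-\mathbb E_\rho S(\rho^{\otimes m})$$
lies in $[0,\chi]$. If measuring one copy gives the posterior $\mu_X$, then $\chi(\mu)-\mathbb E\,\chi(\mu_X)=I(X:R)$.

While the posterior is not pinned, measure a POVM that violates Definition 2. Each such step lowers the Holevo quantity by more than $\eta$ in expectation, so the expected number of steps is at most $\chi/\eta$. Markov's inequality finishes the proof. ∎

**Lemma 2.** *Let $\mu$ be $(\eta,m)$-pinned. For every single-copy POVM $\{E_x\}$ and all Hermitian $\Gamma_x$ on $m$ copies with $\|\Gamma_x\|\le1$,*
$$\mathbb E_\rho\sum_x\operatorname{tr}\big(E_x(\rho-\bar\rho)\big)\langle\Gamma_x\rangle_\rho\le\eta+\mathbb E_\rho\sum_x\operatorname{tr}(E_x\bar\rho)\langle\Gamma_x^2\rangle_\rho .$$

*Proof.* Measure $\Gamma=\sum_x|x\rangle\langle x|\otimes\Gamma_x$ in the states $\xi_{XR}$ and $\xi_X\otimes\xi_R$. By data processing, the resulting laws satisfy $\mathrm{KL}(P\|P')\le\eta$. Since $e^z\le1+z+z^2$ on $[-1,1]$, Donsker–Varadhan gives $\mathbb E_P\Gamma\le\eta+\mathbb E_{P'}(\Gamma+\Gamma^2)$. ∎

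### 6.2 Replacing the inputs of one round

The next lemma is the only place where the bound on the memory is used.

**Lemma 3.** *Let $b\ge1$ be an integer and let $\mu$ be $(\eta,m+bc)$-pinned. Let $\{F_s\}$ be a POVM on $c$ copies implemented with memory dimension $d$. Let $G_s$ be Hermitian operators on $m$ copies with $\|G_s\|\le1$. For $0\le j\le c$, put*
$$p_j(s)=\operatorname{tr}\big[F_s(\bar\rho^{\otimes j}\otimes\rho^{\otimes(c-j)})\big],\quad g_j=\mathbb E_\rho\sum_sp_j(s)\langle G_s\rangle_\rho,\quad v_j=\mathbb E_\rho\sum_sp_j(s)\langle G_s^2\rangle_\rho .$$
*Then*
$$g_c\ge g_0-\tfrac12v_0-\tfrac1{2b}-18c^2d\eta .$$

*Proof.* We first show that, for $1\le j\le c$ and $0<\lambda\le1$,
$$|g_{j-1}-g_j|\le\lambda(v_j+1/b)+4d\eta/\lambda.\tag{2}$$

With $\bar\rho$ in the first $j-1$ positions, the first $j$ steps form an instrument $\{\mathcal J_x\}$ from the $j$-th copy to $Q$. Given $x$, the remaining steps form a POVM $\{F_{s|x}\}_s$ on $Q$ and $c-j$ copies.

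Let $R$ consist of $m$ copies, on which the $G_s$ act, and $b$ further blocks of $c-j$ copies. Write $\rho_R$ for the corresponding tensor power of $\rho$. Define
$$W_x^{(i)}=\sum_sF_{s|x}\otimes G_s,\qquad W_x=\frac1b\sum_{i=1}^bW_x^{(i)},$$
where in $W_x^{(i)}$ the POVM acts on $Q$ and block $i$. These operators have norm at most one, and
$$g_{j-1}-g_j=\mathbb E_\rho\sum_x\operatorname{tr}\big[W_x\big(\mathcal J_x(\rho-\bar\rho)\otimes\rho_R\big)\big].\tag{3}$$

*Measuring the memory.* Fix $x$ and suppress it from the notation. Diagonalize
$$\mathcal J_x(\bar\rho)=\operatorname{tr}\mathcal J_x(\bar\rho)\cdot\sum_a\alpha_a|a\rangle\langle a|,$$
where $\alpha$ is a probability vector, and set $q_a=(\alpha_a+1/d)/2$. Write $W_{aa'}=\langle a|W|a'\rangle$, an operator on $R$. We use the following POVM elements $E$ on $Q$, each with a Hermitian operator $\Gamma$ on $R$.

- For each $a$, take $E=q_a|a\rangle\langle a|$ and $\Gamma=W_{aa}/q_a$.
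- For each $a<a'$ and $z\in\{\pm1,\pm\mathrm i\}$, take
$$E=\tfrac14|u\rangle\langle u|,\qquad|u\rangle=\sqrt{q_{a'}}\,|a\rangle+z\sqrt{q_a}\,|a'\rangle,\qquad\Gamma=\frac{zW_{aa'}+\bar zW_{a'a}}{\sqrt{q_aq_{a'}}}.$$

Since $\sum_aq_a=1$ and $\sum_zz=\sum_zz^2=0$, we have $\sum E=I$ and $\sum E\otimes\Gamma=W$. Also $\|\Gamma\|\le4d$. When $Q$ is in the state $\sum_a\alpha_a|a\rangle\langle a|$ and $R$ is in the state $\rho_R$, the second moment of $\Gamma$ is at most
$$\sum_{a,a'}\frac{\alpha_a}{q_a}\big(\|W_{aa'}\|_\rho^2+\|W_{a'a}\|_\rho^2\big).\tag{4}$$

*Bounding the second moment.* Let $\{B_s\}$ be the POVM on $Q$ obtained by inserting $\rho^{\otimes(c-j)}$ into $\{F_{s|x}\}$, and put $\widetilde W=\sum_sB_s\otimes G_s$. For fixed $\rho$, distinct blocks are independent. Expanding the square therefore gives
$$\|W_{aa'}\|_\rho^2=\big(1-\tfrac1b\big)\|\widetilde W_{aa'}\|_\rho^2+\tfrac1b\|W^{(1)}_{aa'}\|_\rho^2 .$$
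Because $\|W^{(1)}\|\le1$, we have $\sum_{a,a'}\|W^{(1)}_{aa'}\|_\rho^2\le d$. By (1),
$$\sum_{a'}\|\widetilde W_{a'a}\|_\rho^2\le\sum_s\langle a|B_s|a\rangle\langle G_s^2\rangle_\rho .$$
Applying (1) to the transposed POVM $\{B_s^{\mathsf T}\}$ gives the same bound for $\sum_{a'}\|\widetilde W_{aa'}\|_\rho^2$.

Use $\alpha_a/q_a\le2d\alpha_a$ on the terms involving $\widetilde W$, and $\alpha_a/q_a\le2$ on those involving $W^{(1)}$. Then (4) is at most
$$4d\Big(\sum_{s,a}\alpha_a\langle a|B_s|a\rangle\langle G_s^2\rangle_\rho+\frac1b\Big).$$
Averaged over $\rho$, and over $x$ with weights $\operatorname{tr}\mathcal J_x(\bar\rho)$, this equals $4d(v_j+1/b)$.

The instrument $\{\mathcal J_x\}$ followed by our measurement of $Q$ is a single-copy POVM that does not depend on $\rho$. Apply Lemma 2 to it with the operators $\pm\lambda\Gamma/(4d)$. Together with (3), this proves (2).

*Summing over the round.* Take $\lambda=1/(3c)$, and put $\Delta=1/(3b)+12c^2d\eta$ and $v^*=\max_jv_j$. Summing (2) gives
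$$|g_0-g_c|\le v^*/3+\Delta .$$
Now apply (2) with $G_s^2$ in place of $G_s$. Since $G_s^4\le G_s^2$, summing gives $v^*\le v_0+v^*/3+\Delta$, that is, $v^*\le\frac32(v_0+\Delta)$. Hence $|g_0-g_c|\le\frac12v_0+\frac32\Delta$, as required. ∎

### 6.3 Replacing the inputs of all rounds

The following lemma supplies a gain that cancels the term $v_0/2$.

**Lemma 4.** *Let $\{F_s\}$ be any POVM on $c$ copies, and let $Z_s\ge I$ act on $m$ copies. Put*
$$V=\sum_s|s\rangle\otimes\sqrt{F_s}\otimes I,\qquad\mathbf Z=\sum_s|s\rangle\langle s|\otimes I\otimes Z_s,\qquad Y=\mathrm{Sym}\Big(\sum_sF_s\otimes Z_s\Big).$$
*Then, for every $\rho$,*
$$\|\mathbf Z^{-1}V-VY^{-1}\|_\rho^2\le\sum_s\langle F_s\rangle_\rho\langle Z_s^{-1}\rangle_\rho-\langle Y^{-1}\rangle_\rho .$$

*Proof.* Let $X=\mathbf Z^{-1}V-VY^{-1}$. Then
$$X^\dagger X\le X^\dagger\mathbf ZX=V^\dagger\mathbf Z^{-1}V-2Y^{-1}+Y^{-1}(V^\dagger\mathbf ZV)Y^{-1}.$$
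Take expectations in $\rho^{\otimes(m+c)}$. The operator $Y^{-1}\rho^{\otimes(m+c)}Y^{-1}$ is permutation invariant, so in the last term we may replace $V^\dagger\mathbf ZV$ by its symmetrization $Y$. ∎

Now consider a protocol with memory dimension $d$ and $r$ rounds of $c$ copies, and let $T=rc$. Write $P_\rho$ for the law of its transcript. Suppose each transcript $\tau$ is checked on $T$ fresh copies by a test with rejection operator $0\le\Theta_\tau\le I$. Define
$$\delta=\mathbb E_\rho\sum_\tau P_\rho(\tau)\langle\Theta_\tau\rangle_\rho,\qquad\bar\delta=\mathbb E_\rho\sum_\tau P_{\bar\rho}(\tau)\langle\Theta_\tau\rangle_\rho .$$
Thus $\bar\delta$ is the rejection probability of a transcript produced without access to $\rho$.

**Lemma 5.** *If $\mu$ is $(\eta,602T)$-pinned with $\eta=1/(3600\,dcT)$, then $\bar\delta\le2\delta+0.02$.*

*Proof.* Let $h$ range over histories of completed rounds, and let $\{F_s^h\}$ be the POVM used after $h$. Define operators backwards from the complete transcripts by
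$$M_\tau=I+\Theta_\tau,\qquad M_h=\sum_sF_s^h\otimes M_{hs}.$$
Each acts on at most $2T$ copies and lies between $I$ and $2I$. For $m\ge2T$, let $Z_h^m=\mathrm{Sym}(M_h\otimes I)$ on $m$ copies. Then
$$Z_h^{m+c}=\mathrm{Sym}\Big(\sum_sF_s^h\otimes Z_{hs}^m\Big)=\mathrm{Sym}(I\otimes Z_h^m).\tag{5}$$
Set
$$\phi_h^m=\mathbb E_\rho\big\langle(Z_h^m)^{-1}\big\rangle_\rho\in[\tfrac12,1],\qquad e_h^m=\phi_h^m-\phi_h^{m+c}.$$

Let $b=300r$, and take $m=2T+ic$ with $0\le i<b$, so that $m+bc\le602T$. Fix $h$ and use the notation of Lemma 3 with
$$G_s=(Z_{hs}^m)^{-1}-(Z_h^m)^{-1}.$$
Apply Lemma 4 to both expressions for $Y=Z_h^{m+c}$ in (5), using the one-outcome POVM for the second. This gives
$$\mathbb E_\rho\|\mathbf Z^{-1}V-VY^{-1}\|_\rho^2\le g_0+e_h^m,\qquad\mathbb E_\rho\|(I\otimes Z_h^m)^{-1}-Y^{-1}\|_\rho^2\le e_h^m .$$
Consequently,
$$v_0=\mathbb E_\rho\|\mathbf Z^{-1}V-V(I\otimes Z_h^m)^{-1}\|_\rho^2\le2g_0+4e_h^m .$$
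Substituting into Lemma 3 cancels $g_0$:
$$\sum_s\langle F_s^h\rangle_{\bar\rho}\,\phi_{hs}^m-\phi_h^m=g_c\ge-2e_h^m-\tfrac1{2b}-18c^2d\eta .$$

Average over the $b$ values of $m$, and write $\phi_h$ for the average of $\phi_h^m$. The numbers $e_h^m$ telescope, so their average is at most $1/(2b)$. Taking expectations over histories generated by $\bar\rho$ and summing over the rounds, we obtain
$$\mathbb E_{\tau\sim P_{\bar\rho}}\phi_\tau\ge\phi_\varnothing-r\big(\tfrac3{2b}+18c^2d\eta\big)=\phi_\varnothing-0.01 .$$

On $[1,2]$ we have $2-z\le1/z\le(3-z)/2$. Since $\langle Z_h^m\rangle_\rho=\langle M_h\rangle_\rho$, it follows that $\phi_\varnothing\ge1-\delta$ and $\mathbb E_{\tau\sim P_{\bar\rho}}\phi_\tau\le1-\bar\delta/2$. The lemma follows. ∎

### 6.4 Proof of Theorem 1

Repeat the given protocol a constant number of times, and let $T$ now denote the total number of copies. For a transcript $\tau$, let $S_\tau$ be the set of points within $\epsilon$ of more than half of the outputs. This set has diameter at most $2\epsilon$. With enough repetitions, it contains $\mathrm{ans}(\rho)$ with probability at least $0.99$ for every $\rho\in\mathcal C$.

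To check $\tau$, run the repeated protocol on fresh copies to obtain $\tau'$, and reject if $S_\tau\cap S_{\tau'}=\varnothing$. This defines $\Theta_\tau$, and $\delta\le0.02$ under every prior on $\mathcal C$. The check is used only in the analysis.

Given a prior, apply Lemma 1 with the parameters of Lemma 5. This uses $N=O(dcTH)$ copies, a bound independent of the prior. Then sample $\tau\sim P_{\bar\rho}$ classically, where $\bar\rho$ is the posterior mean. By Lemma 5, this memoryless protocol is rejected with probability at most $0.01+0.06=0.07$ on average over the prior.

It remains to remove the prior. Choose a finite $\mathcal C_0\subseteq\mathcal C$ such that every state in $\mathcal C$ is within trace distance $0.01/(N+T)$ of a member of $\mathcal C_0$. The vectors of rejection probabilities on $\mathcal C_0$ achieved by randomized memoryless $N$-copy protocols form a convex set. This set contains a vector with all entries below $0.08$. Otherwise a separating hyperplane would give a prior contradicting the previous paragraph.

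The corresponding protocol is rejected with probability at most $0.09$ on every $\rho\in\mathcal C$. Hence, with probability at least $0.9$, the set $S_\tau$ meets a set $S_{\tau'}$ containing $\mathrm{ans}(\rho)$. In that event every point of $S_\tau$ is within $4\epsilon$ of $\mathrm{ans}(\rho)$. We output any point of $S_\tau$, or an arbitrary point if it is empty. ∎

## 7 Learning with a noisy quantum memory

In this section we prove Theorem 2. Suppose first that $\mathcal N$ has Kraus operators $K_i$ of rank at most $d$. Append the instrument $\{K_i\}$ to each step, record $i$, and store the range of $K_i$ in $\mathbb C^d$. This proves the first part.

From now on, assume $\mathrm{SN}(\mathcal N)>d$. All asymptotics refer to an integer $L\to\infty$, and we put $D=2^L$.

### 7.1 A game from a witness

Let $\Phi$ be the maximally entangled projector on two copies of the output space of $\mathcal N$. Sending one system through $\mathcal N$ and then measuring $\Phi$ implements the POVM element
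$$E_*=(\mathcal N^\dagger\otimes\mathrm{id})(\Phi).$$
Rank-one decompositions of $E_*$ correspond to Kraus representations of $\mathcal N$, with Schmidt rank corresponding to rank. Thus $E_*\notin\mathcal S_d$.

Choose a Hermitian $W$ with $\operatorname{tr}(WE_*)>0\ge\operatorname{tr}(WE)$ for all $E\in\mathcal S_d$. After subtracting a small multiple of $I$, these inequalities survive all sufficiently small perturbations of $W$. Take finite families of states $\{\sigma_a\}$ and $\{\sigma'_b\}$ spanning the Hermitian operators on the two sides. By perturbing and rescaling, we may assume that
$$W=\sum_{a,b}\omega(a,b)\,\sigma_a\otimes\sigma'_b$$
with integer coefficients. Put $w=\max|\omega|$.

For nonzero $E\ge0$, let $\bar\omega(E)$ be the mean of $\omega(a,b)$ under the distribution proportional to $\operatorname{tr}[E(\sigma_a\otimes\sigma'_b)]$. Then
$$\bar\omega(E)\le0\ \text{ for }E\in\mathcal S_d,\qquad\bar\omega(E_*)=:2\gamma>0.\tag{6}$$

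Draw independent uniform labels $f_t(x)$ and $g_t(y)$ from the two families, for $t\in[L]$ and $x,y\in[D]$. The *left sample* with index $x$ and the *right sample* with index $y$ are
$$|x\rangle\langle x|\otimes\bigotimes_{t=1}^L\sigma_{f_t(x)},\qquad|y\rangle\langle y|\otimes\bigotimes_{t=1}^L\sigma'_{g_t(y)}.$$
The *score* of a sequence $(x_t,y_t)_{t\in[L]}$ is $\sum_t\omega(f_t(x_t),g_t(y_t))$.

**Lemma 6.** *Suppose a protocol with persistent memory of dimension $d$ receives a fixed list of distinct samples and outputs a sequence. Its score is at least $\gamma L$ with probability at most $e^{-\gamma^2L/(2w^2)}$.*

*Proof.* Condition on the transcript, which fixes the sequence. Cut the list of samples at any time. The POVM element of the transcript arises from a positive operator on $Q$ and the later samples by applying a completely positive map to $Q$. It therefore lies in $\mathcal S_d$ across the cut.

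Fix $t$, and condition also on all labels except $a=f_t(x_t)$ and $b=g_t(y_t)$. The likelihood of $(a,b)$ has the form $\operatorname{tr}[E(\sigma_a\otimes\sigma'_b)]$. If both samples occur in the list, then $E\in\mathcal S_d$: cut between them, and note that inserting the other states is a completely positive operation on each side. If either sample is absent, $E$ is a product operator.

By (6), each term of the score has nonpositive mean given the transcript and the preceding terms. Apply Azuma–Hoeffding. ∎

### 7.2 A table that checks the score

Fix a secret bit $\theta$. For $0\le t\le L$, choose independent uniformly random bijections $\pi_t:\mathbb Z_D\times[D]\to\{0,1\}^{2L}$. Call $\pi_t(z,i)$ a level-$t$ *name* of *value* $z$. The table $\mathcal O$ has the following entries, with all random choices independent.

- The *start* entry is a uniform level-$0$ name of value $0$.
- For a level-$(t-1)$ name $v$ of value $z$, the entry $(t,v,x,y)$ is a uniform level-$t$ name of value $z+\omega(f_t(x),g_t(y))$.
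- For a level-$L$ name $v$, the *end* entry of $v$ is $\theta$ if its value lies in $[\gamma L,wL]$, and $0$ otherwise.

There are $M=2^{\Theta(L)}$ entries, each padded to $\ell=2L$ bits. For large $L$ we have $2wL<D$, so distinct scores give distinct values.

**Lemma 7.** *Suppose a protocol as in Lemma 6 may also make $q\le D$ classical queries to $\mathcal O$. Its output law is within total variation distance*
$$\frac{4q^2}D+q\Big(\frac{wL+1}D+e^{-\gamma^2L/(2w^2)}\Big)$$
*of a law that does not depend on $\theta$.*

*Proof.* Sample the table as it is queried. When the protocol mentions an unassigned name, draw a uniform pair $(z,i)$ for it, redrawing if the pair is in use. When a new entry must have value $z$, draw $i$ uniformly. Return the name of $(z,i)$ if it has one, and otherwise assign it a uniform unused name. Call it a *collision* when a drawn pair is already in use at its level.

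Compare this with a null oracle. It answers every new start or step query with a uniform unused name, and every end query with $0$. It keeps track of pairs in the same way but ignores collisions. The two experiments agree until there is a collision or an end query has value in $[\gamma L,wL]$. We bound these events in the null experiment.

There are at most $2q$ draws, each colliding with probability at most $2q/D$.

Every name in an end query traces back through a unique chain of queries. If the chain begins at a name invented by the protocol, the final value is uniform in $\mathbb Z_D$, because the answers are independent of the values. If it begins at the start entry, the final value is the score of a sequence determined by the transcript. The protocol can simulate the null oracle unaided, so Lemma 6 applies to that sequence. A union bound completes the proof. ∎

### 7.3 Encoding the table in a state

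Let $\kappa=8M\ell$. Fix mutually unbiased bases $\{|j,o\rangle:o\in\mathbb F_2^\kappa\}$, one for each address $j\in[M]$ of the table.

For each $u\in[D]$, we create $M$ *slots*. For each slot, independently draw a uniform address $j$, a uniform string $o$ and a uniform affine map $A:\mathbb F_2^\kappa\to\mathbb F_2^\ell$. The *receipt* $r_u$ is a bit string listing, for all slots, the triples
$$\big(j,\ A,\ A(o)\oplus\mathcal O(j)\big).$$

For each bit $r_{u,i}$, draw an independent uniform nonidentity Pauli string $K_{u,i}$ on $\kappa$ qubits, called its *key*. The corresponding *lock* is the state
$$\big(I+(-1)^{r_{u,i}}K_{u,i}\big)/2^\kappa .$$
*Ticket* $u$ consists of classical descriptions of $u$ and its keys, together with the states $|j,o\rangle$ of its slots.

The state $\rho$ is the equal mixture of four orthogonal sectors:

1. a left sample with uniform index;
2. a right sample with uniform index;
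3. a ticket with uniform index;
4. the tensor product of all locks.

It fits into $n=2^{\Theta(L)}$ qubits. The labels, table, slots and keys are drawn once and are the same in every copy. Let $\mu_\theta$ be the resulting law of $\rho$.

### 7.4 Upper bound

**Lemma 8.** *A protocol with memory $\mathcal N$, lifetime two and $O(L)$ copies outputs $\theta$ with probability $1-o(1)$ under $\mu_\theta$.*

*Proof.* Among $O(L)$ copies, no index repeats except with probability $o(1)$. We may therefore treat all samples and tickets received as freshly drawn.

For each $t\in[L]$, repeat the following round until it succeeds. If the first copy is a left sample, record its index and store its $t$-th factor. If the second is a right sample, record its index and measure $\Phi$ on the memory and its $t$-th factor. The round succeeds if both sectors are correct and the outcome is $\Phi$.

Each round succeeds with a positive constant probability. Let $(x_t,y_t)$ be the indices in the successful round. By (6), the terms of the resulting score are independent with mean $2\gamma$. So the score is at least $\gamma L$ with probability $1-o(1)$.

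The table can be read without memory. To obtain $\mathcal O(j)$, wait for a ticket, record its keys, and measure every slot in basis $j$. Then wait for a copy in the fourth sector and measure the keys on their locks, which reveals the receipt exactly. With probability $1-(1-1/M)^M\ge1/2$, some slot was prepared in basis $j$. Its outcome is then $o$, and the receipt yields $\mathcal O(j)$. Otherwise try again.

Read the start entry, follow the $L$ steps specified by $(x_t,y_t)$, and output the end entry. A cutoff at a sufficiently large multiple of $L$ copies is reached with probability $o(1)$. ∎

### 7.5 Lower bound

**Lemma 9.** *Consider a protocol with persistent memory of dimension $d$ that uses $N\le2^{L/4}$ copies of $\rho$. There is a protocol as in Lemma 7, making at most $N$ queries in expectation, whose output law is within $o(1)$ of the original one under both $\mu_0$ and $\mu_1$. Its list of sample indices is drawn independently of the labels and the table.*

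*Proof.* Condition on the sector and index of every copy. These are independent of all other choices, and no index repeats except with probability $N^2/D=o(1)$. Fix also the labels and the table. The simulator constructed below accesses them only through samples and queries.

*Step 1: removing early locks.* Whenever a lock arrives and its ticket has not yet arrived, replace it by the maximally mixed state. Make these replacements one at a time, in chronological order.

For one replacement, fix all the data except the key $K$ of that lock. Neither the earlier inputs nor the rest of the present copy depend on $K$. Thus the experiment up to and including this copy is a $K$-independent instrument on the lock, with quantum output of dimension $d$. Refine it into Kraus operators $V_e$. The Pauli twirl gives
$$\mathbb E_K\|V_eKV_e^\dagger\|_2^2\le2^{1-\kappa}\big(\operatorname{tr}V_e^\dagger V_e\big)^2 .$$
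Since $\sum_e\operatorname{tr}V_e^\dagger V_e=2^\kappa$, the expected change in trace norm is at most
$$2^{-\kappa}\sum_e\sqrt d\;\mathbb E_K\|V_eKV_e^\dagger\|_2\le\sqrt{2d}\,2^{-\kappa/2}.$$
For each $K$, the rest of the experiment is a channel and cannot increase this distance. There are $2^{O(L)}$ replacements and $\kappa\ge2^L$, so the total error is $o(1)$.

*Step 2: postponing the choice of bases.* The data of a ticket are now unused until it arrives, so the simulator can draw them at that time. Afterwards only the keys and the receipt matter, and from these it can prepare all later locks.

Draw the keys, and supply each slot as half of a maximally entangled state. Let the protocol apply its instrument, with outcome $e$. Only then draw $j$ and $A$ for each slot, and measure the other half in the complex conjugate of basis $j$. This reproduces the experiment exactly.

Write $\Pi_{j,o}$ for the projectors of these conjugate bases. The receipt needs only $z=A(o)$, so the relevant POVM is
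$$R_z=2^{-\ell}I+\sum_o\big(\mathbf 1[A(o)=z]-2^{-\ell}\big)\Pi_{j,o}.$$

*Step 3: extracting the queries.* Condition on the classical past, including the keys just drawn. Let $\xi_e$ be the subnormalized state of $Q$ and the unmeasured halves after outcome $e$. Let $\xi_e^0$ be the same state when the incoming memory is replaced by $I/d$. Then $\xi_e\le d\,\xi_e^0$, and the simulator can compute $\xi_e^0$.

For a given slot, call $(j,o)$ *heavy* if
$$\operatorname{tr}(\Pi_{j,o}\xi_e^0)>2^{-\kappa/4}\operatorname{tr}\xi_e^0,$$
and *light* otherwise. There are at most $M2^{\kappa/4}$ heavy pairs. Their vectors have pairwise inner products of modulus at most $2^{-\kappa/2}$. Bounding the row sums of their Gram matrix gives
$$\sum_{\text{heavy}}\Pi_{j,o}\le(1+\zeta)I,\qquad\zeta=M2^{-\kappa/4}.$$

The simulator measures the other half of the slot using the elements $\Pi_{j,o}/(1+\zeta)$ for all heavy pairs, completed by a failure element. Independently, it draws $j$ and $A$. If the outcome is $(j,o)$ for the address $j$ that was drawn, it sets $z=A(o)$ and queries $\mathcal O(j)$ to write the receipt. Otherwise it takes $z$ uniform. In that case $z\oplus\mathcal O(j)$ is uniform and can be written without a query.

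Each slot causes a query with probability at most $1/M$. Thus each ticket causes at most one query in expectation.

*Step 4: the error of the extraction.* For fixed $j$ and $A$, the simulator has replaced $R_z$ by
$$\widetilde R_z=2^{-\ell}I+\frac1{1+\zeta}\sum_{o:\,(j,o)\text{ heavy}}\big(\mathbf 1[A(o)=z]-2^{-\ell}\big)\Pi_{j,o}.$$
Make this replacement one slot at a time, fixing all addresses and the affine maps of the other slots. The register consisting of $Q$ and the other slots' values of $z$ has dimension $d\,2^{(M-1)\ell}$. Let $\xi_{e,o}$ be its subnormalized state jointly with the outcomes $e$ and $\Pi_{j,o}$. This state does not depend on $A$.

The heavy terms of $R_z-\widetilde R_z$ contribute at most $2\zeta$ to the trace norm, summed over $e$ and $z$. For the light terms, the values $A(o)$ are uniform and pairwise independent, so
$$\mathbb E_A\Big\|\sum_{o\text{ light}}\big(\mathbf 1[A(o)=z]-2^{-\ell}\big)\xi_{e,o}\Big\|_2^2\le2^{-\ell}\sum_{o\text{ light}}(\operatorname{tr}\xi_{e,o})^2\le2^{-\ell}d^2\,2^{-\kappa/4}(\operatorname{tr}\xi_e^0)^2 .$$
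Convert to trace norm using the dimension of the register, and sum over $z$ and $e$. The light terms contribute at most
$$d^{3/2}\big(2^{M\ell-\kappa/4}\big)^{1/2}=d^{3/2}2^{-M\ell/2}.$$
There are at most $NM$ slots, so the total error is again $o(1)$.

Finally, the entangled halves are measured within the step that creates them. The simulator therefore carries only $Q$ between steps, and has memory dimension $d$. ∎

*Proof of Theorem 2.* Let $N=\lfloor2^{\beta L}\rfloor$ for a sufficiently small constant $\beta>0$. Apply Lemma 9 to any $N$-copy protocol with memory dimension $d$, and stop the simulator if it exceeds $q=N^2$ queries. By Markov's inequality, this adds error at most $1/N$. For small $\beta$, the bound in Lemma 7 is $o(1)$. Hence the protocol distinguishes $\mu_0$ from $\mu_1$ with advantage $o(1)$.

Let $\mathcal C_\theta$ consist of the states in the support of $\mu_\theta$ on which the protocol of Lemma 8 outputs $\theta$ with probability at least $2/3$. These two sets are disjoint, and $\mu_\theta(\mathcal C_\theta)=1-o(1)$.

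Testing $\mathcal C_0$ against $\mathcal C_1$ takes $O(L)=O(\log n)$ copies with memory $\mathcal N$. Any protocol for this test distinguishes $\mu_0$ from $\mu_1$ with advantage at least $1/3-o(1)$. With memory dimension $d$, it therefore needs more than $N=n^{\Omega(1)}$ copies. ∎

**Remark.** Theorem 1 does not extend to search problems with many unrelated correct answers. Keep only the two sample sectors, so that $n=\Theta(L)$, and ask for any sequence of score at least $\gamma L$. Take $d=1$ and let $\mathcal N$ be a perfect qubit. For random labels, the first part of the protocol in Lemma 8 succeeds with $O(n)$ copies. By Lemma 6 and the bound on repeated indices, a memoryless protocol needs $2^{\Omega(n)}$.
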